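# Lattice Region Defense in Dynamic Defender-Attacker Blotto Games (dDAB): A Power Law for Sensing against a Faster Attacker

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic Defender-Attacker Blotto games in which robots guard a $d$-dimensional lattice box of side $n$. The attacker moves an integer number $s\ge2$ of hops per step and is visible only within $k$ hops of the box. We assume that the box is a retract of the surrounding graph, which for a path means that it is a shortest path. For $k<n$ and divisible assets, we prove that the force ratio needed in the worst environment is $n^d/(k+1)^{d-\alpha}$ up to constant factors. The exponent $\alpha$ is computable and depends only on the lattice and on $s$. Indivisible robots attain the same ratio up to a polylogarithmic factor. We bound $\alpha$ explicitly but do not find it in closed form; on the square grid with $s=2$ it lies between $1.357$ and $1.392$. The same exponent is the growth exponent of both the fractional and the integral guard number of grids in the spy game.

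## I. Introduction

A robot team that protects a site can be strengthened with more robots or with longer-range sensors. Choosing between them requires an exchange rate between information and force. The question is most pressing when intruders outrun the defenders, since no robot can then simply follow its opponent. Perimeter defense games [1] model such engagements geometrically, and Colonel Blotto games [2] model the underlying contest for local superiority.

The dynamic Defender-Attacker Blotto (dDAB) game [3] places this contest on a graph along which both players move assets. Chen et al. [4] added a sensing horizon $k$. They proved that, at equal speeds, a shortest path with $n$ nodes needs about $3n/(2k+3)$ defenders per attacker when $k$ is small compared with $n$. They proposed faster attackers and other regions as the next problems.

Against a faster attacker, a one-dimensional boundary needs linearly many defenders even under full information [5], [6]. Two-dimensional regions have been studied, also under full information, through the closely related spy game. On the $n\times n$ grid, Cohen et al. proved that $\Omega(n^{1+\varepsilon})$ guards are needed for some $\varepsilon>0$ [5], and that $O(n^{2-\varepsilon'})$ fractional guards suffice for some $\varepsilon'>0$ [7]. Costa et al. [8] gave bounds for king grids. These works do not determine the order of growth, or whether real robots can match the fractional relaxation.

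In this work, we prove matching bounds for lattice boxes that are retracts of the environment, in every dimension and for every integer speed $s\ge2$ and sensing horizon. A single exponent governs the divisible game up to constants and the indivisible game up to logarithms. We then bound this exponent by a fractal attack and by an explicit defender flow.

The main obstacle is combining a coarse strategy with a fine one. An optimal coarse strategy may run its robots at full speed, so a robot that leaves for a local engagement seems unable to return to its place. We show that a faster attacker can meet the same robot twice only by taking a detour, and that the detour can be converted online into the time needed to return.

## II. Problem Formulation

Let $S\subset\mathbb Z^d$ be a finite set of *steps*. We require that $S=-S$, that $S$ contain $0$ and the unit vectors, and that moving any coordinate of a step toward zero give another step. The smallest choice gives the usual grid, called the *square lattice* when $d=2$. The choice $S=\{-1,0,1\}^d$ gives the *king lattice*.

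The defended region $\mathcal P$ is the graph on $\{1,\dots,n\}^d$ in which distinct nodes are adjacent when they differ by a step. It is a subgraph of a finite connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$.

**Assumption 1.** $\mathcal P$ is a retract of $\mathcal G$: some map $\sigma:\mathcal V\to\mathcal P$ fixes $\mathcal P$ and sends adjacent nodes to equal or adjacent nodes.

The defender and attacker hold nonnegative allocations $x(t)$ and $y(t)$ on $\mathcal V$, with totals $X$ and $Y$. The defender knows $\mathcal G$ and $Y$. It observes only the restriction $\widehat y(t)$ of $y(t)$ to the visible region
$$\mathcal U_k=\{\nu\in\mathcal V:\operatorname{dist}(\nu,\mathcal P)\le k\}.$$

The attacker chooses $y(0)$, and the defender then chooses $x(0)$. In each timestep, the defender first moves each asset at most one hop, as a function of its observations so far. The attacker sees this move and then moves each of its assets at most $s$ hops. The region is *defended* if
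$$x_p(t)\ge y_p(t)\qquad\text{for all }p\in\mathcal P,\ t\ge0,$$
whatever the attacker does. Assets are divisible unless stated otherwise. In the *indivisible* game, all allocations and moves of both players are integral.

### A. Properties of Region Guarding Games

Let $\|\cdot\|$ be the norm on $\mathbb R^d$ with unit ball $\operatorname{conv}S$. Distances in $\mathbb R^d$ refer to this norm. Every point is within distance $d$ of $\mathbb Z^d$.

As in pursuit games on graphs [9], we call $\sigma(\nu)$ the *shadow* of $\nu$. A defender's shadow moves at most $1$ per timestep, and an attacker's at most $s$. Clamping each coordinate to $[1,n]$ turns any walk in $\mathbb Z^d$ with steps in $S$ into a legal walk in $\mathcal P$.

For the king lattice, Assumption 1 holds exactly when $\mathcal G$ contains no shortcut between nodes of $\mathcal P$. In that case one may take
$$\sigma_i(\nu)=\min\Big\{n,\ \min_{p\in\mathcal P}\big(p_i+\operatorname{dist}(\nu,p)\big)\Big\}.$$
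For $d=1$ this is the shortest path assumption of [4].

Throughout, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are positive and depend only on $S$ and $s$, unless indicated otherwise.

## III. Main Result

**Theorem 1.** *Fix $S$ and an integer $s\ge2$. There are $\alpha\in[1,d]$ and $c,C>0$ such that the following hold for all $n\ge1$ and $k\ge0$, with $\ell=\min\{k+1,n\}$.*

1. *In every graph satisfying Assumption 1, $\mathcal P$ can be defended if*
$$X\ge C\,\frac{n^d}{\ell^{\,d-\alpha}}\,Y.\tag{1}$$
2. *The same holds in the indivisible game after the right side of (1) is multiplied by $(\log3\ell)^C$.*
3. *In some graph satisfying Assumption 1, defense requires $X\ge c\,n^d\ell^{\alpha-d}\,Y$. If $\ell=n$, this is required in every such graph.*

*Given $S$ and $s$, the exponent $\alpha$ can be computed to any prescribed accuracy.*

Thus $d-\alpha$ is the exchange rate between sensing and force. To bound it, put
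$$\kappa=\frac{s-1}{2s},\qquad\theta=\frac1{\log_2(1/\kappa)},\qquad u=\frac{\sqrt{2s^2-1}-1}{s-1}.$$

**Theorem 2.** *Let $d\ge2$ and let $s\ge2$ be an integer.*

1. *For every $S$, we have $\alpha\le d-2(d-1)/(s\sqrt d+1)$.*
2. *For the king lattice, $\max\{1,d\theta\}<\alpha_-\le\alpha\le d\theta+1$, where $\alpha_-$ is the unique root $a>1$ of*
$$\kappa^{-a}=2^d-1+\frac{2^d-2}{2^a-2}.\tag{2}$$
3. *For $d=2$, the square and king lattices have the same exponent, and $\alpha_-\le\alpha\le1/\log_2u$.*

For king lattices, part 2 gives $\alpha/d\to\theta$ as $d\to\infty$. In the plane, part 3 gives the following intervals.

| Attacker speed $s$ | 2 | 3 | 4 | 10 |
|---|---|---|---|---|
| $\alpha$ is at least | 1.357 | 1.519 | 1.615 | 1.825 |
| $\alpha$ is at most | 1.392 | 1.556 | 1.649 | 1.844 |

In the spy game [5], a visible spy moves up to $s$ hops and each guard then moves up to one. After each turn some guard must be within $r$ hops of the spy. The fractional version [7] requires total guard mass one within $r$ hops.

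**Corollary 1.** *Fix $S$ and integers $s\ge2$ and $r\ge0$. The fractional guard number of $\mathcal P$ is $\Theta(n^\alpha)$. The integral guard number is $\Omega(n^\alpha)$ and $O(n^\alpha(\log3n)^C)$. The constants may depend on $r$.*

## IV. Proof of Theorem 1

Subsections A and B establish a power law for a tracking problem in continuous space. Subsections C and D transfer it to the game against one unsplittable attacker with $Y=1$. Subsection E treats general attackers.

### A. A Scale-Free Tracking Problem

A *route* is an $s$-Lipschitz curve $v:[0,\infty)\to\mathbb R^d$ with $v(0)=0$. A *tracker* assigns a $1$-Lipschitz curve to each route. It must be *causal*: its position at time $t$ depends only on $v|_{[0,t]}$.

A *$(T,r)$-cover* is a finite family of trackers with nonnegative weights such that, for every route and every $t\le T$, weight at least one lies within distance $r$ of $v(t)$. Its *size* is its total weight. Let $F(T)$ be the infimum size of a $(T,1)$-cover, and let $N(T)$ be the least size with integer weights. Both are nondecreasing.

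Rescaling space and time turns a $(T,r)$-cover into a $(T/r,1)$-cover. A ball of radius $\lambda\ge1$ is covered by $O(\lambda^d)$ unit balls. Replacing each tracker by a rigid *platoon* of translates, a device taken from [4], therefore gives
$$F(\lambda T)\le C\lambda^dF(T),\qquad N(\lambda T)\le C\lambda^dN(T).\tag{3}$$
For $T\ge1$ we also have
$$T/2\le F(T)\le N(T)\le CT^d.\tag{4}$$
Stationary trackers give the upper bound. For the lower bound, take a straight route of speed $s$. Each tracker spends at most $2/(s-1)\le2$ time units within distance one of it.

The first lemma rounds a curve to lattice steps. Part (a) is a standard form of online rounding, compare [10]. Part (b) converts detours into idle time.

**Lemma 1.** *For each integer $D\ge1$ there are a constant $B=B(D)$ and a causal rule with the following properties. Given a $1$-Lipschitz curve $\zeta$ with $\zeta(0)=0$, the rule outputs at each integer time $j\ge1$ either a letter $e_j\in S$ or a blank, for which we set $e_j=0$.*

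*(a) For all $j$, $\|\zeta(j)-\sum_{i\le j}e_i\|\le B$.*

*(b) If the outputs at times $j+1,\dots,j'$ contain no $D$ consecutive blanks, then $\|\zeta(j')-\zeta(j)\|\ge j'-j-B$.*

*Proof.* Since $S$ is finite, there is $\delta>0$ such that, for every $E\subseteq S$, the number $|E|-\|\sum_{e\in E}e\|$ is zero or at least $\delta$. Put $\Gamma=D/\delta$.

Keep a buffer $q\in\mathbb R_{\ge0}^S$, initially zero, and write $|q|=\sum q_e$ and $\bar q=\sum q_ee$. At time $j$, add to $q$ a probability vector with barycenter $\zeta(j)-\zeta(j-1)$. If $j$ has been declared a *rest time*, output a blank. Otherwise do the following, in order.

1. If some $q_e\ge\Gamma+1$, output one such $e$ and subtract $1$ from $q_e$. If there is none, output a blank.
2. If $|q|-\|\bar q\|\ge D$, perform a *shortcut*. That is, replace $q$ by a nonnegative vector with the same $\bar q$ and with $|q|=\|\bar q\|$, and declare the next $D$ times to be rest times.

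After each time, $|q|$ plus the number of pending rest times is at most $B_0=|S|(\Gamma+1)$. Indeed, a rest or a letter leaves this sum unchanged, and a shortcut cannot increase it. Any other blank occurs when all $q_e<\Gamma+1$ and no rest is pending. Since $\zeta(j)-\sum_{i\le j}e_i=\bar q$, part (a) holds with $B_0$.

Under the hypothesis of (b), no shortcut occurs at times $j,\dots,j'-D$. Hence $I=\{j+D+1,\dots,j'-D\}$ contains neither rests nor shortcuts. We may assume that $I$ is nonempty, by taking $B\ge2D$. Let $E$ be the set of letters output during $I$. At the end of $I$, each $e\in E$ has $q_e\ge\Gamma$, so
$$D>|q|-\|\bar q\|\ge\Gamma\Big(|E|-\Big\|\sum_{e\in E}e\Big\|\Big).$$
By the choice of $\delta$, we get $\|\sum_Ee\|=|E|$. Thus some linear functional of dual norm one equals $1$ on all of $E$.

During $I$, each blank raises $|q|$ by one and nothing else changes it, so there are at most $B_0$ blanks. Applying the functional gives $\|\sum_{i\in I}e_i\|\ge|I|-B_0$. Together with (a), this yields $\|\zeta(j')-\zeta(j)\|\ge j'-j-3B_0-4D$. Take $B=3B_0+4D$. ∎

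We next give a finite version of the problem. For a word $w$ over $S$, write $v_w=s\sum_iw_i$. A *word tracker* of depth $m$ maps words of length at most $m$ to $\mathbb Z^d$, with $g(we)-g(w)\in S$. It *meets* $w$ if $g(w)=v_w$.

Let $f(m)$ be the least total weight of word trackers that meet each such word with weight at least one. Only finitely many word trackers meet any word, so $f(m)$ is the value of a finite linear program.

**Lemma 2.** *For integers $m\ge1$, $f(m)\asymp F(m)$. For each integer $M\ge1$, some multiset of $O((M+m)f(m))$ word trackers meets each word of length at most $m$ at least $M$ times.*

*Proof.* Run the trackers of an $(m,1)$-cover on the piecewise linear route with increments $sw_1,sw_2,\dots$. By Lemma 1(a), each is followed within distance $O(1)$ by a word tracker. Platoons of lattice translates then give $f(m)\le CF(m)$.

Conversely, apply Lemma 1(a) to $v/s$, reading blanks as the letter $0$. Given a word tracker $g$, wait at its initial point until time $1$, and then move linearly so as to be at $g(e_1\cdots e_j)$ at time $j+1$ for each $j\le m$. This produces an $(m,O(1))$-cover, and platoons give $F(m)\le Cf(m)$.

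The last claim follows by randomized rounding [11]. Put $M'=M+\lceil4(m+1)\log|S|\rceil$. Draw $\lceil2M'f(m)\rceil$ word trackers independently, in proportion to their optimal weights. The number meeting a fixed word is binomial with mean at least $2M'$. By the Chernoff bound, it is below $M'$ with probability at most $e^{-M'/4}<|S|^{-m-1}$. There are at most $|S|^{m+1}$ words, so some draw succeeds for all of them. ∎

### B. Composition of Scales

We show that $F$ is multiplicative up to constants. The first direction is in the spirit of the recursive spy strategy of [5].

**Lemma 3.** *For $a,b\ge1$, $F(a)F(b)\le CF(ab)$.*

*Proof.* Put $r=(s+2)b$ and take an $(ar+b,1)$-cover. Fix a route and a time $t\le ar$. A tracker farther than $r$ from $v(t)$ cannot come within distance one of the attacker in the next $b$ time units. The other trackers, applied to the continuations of $v|_{[0,t]}$, therefore form a translated $(b,1)$-cover. They weigh at least $F(b)$.

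Dividing all weights by $F(b)$ thus gives an $(ar,r)$-cover. Hence $F(a)F(b)\le F(ar+b)\le F((s+3)ab)$, and (3) applies. ∎

For the reverse direction, a fine cover has to be started around an attacker that is already moving. We call the following maneuver a *sortie*.

**Lemma 4.** *There are integers $L,R$, depending only on $S$ and $s$, such that for each $b\ge1$ some $M_b\le CF(b)$ has the following property. Let $v$ be an $s$-Lipschitz curve with any starting point. Suppose that at time $0$ each lattice point within $R$ of $v(0)$ holds weight $M_b$. Then these assets can move causally, at speed at most one, so that weight at least one is within $1/b$ of $v(t)$ for all $t\in[L-1,L]$. The same holds for indivisible assets, with an integer $M_b\le CN(b)$.*

*Proof.* We first construct virtual attackers that start at lattice points, one of which merges with $v$. This adapts the group pursuit strategy of Pshenichnyi [12]. Let $Z$ bound the number of lattice points in a ball of radius $2d$, and set
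$$\eta=s/d,\qquad T_1=\lceil Z/\eta\rceil,\qquad T_0=(s+1)(T_1+1)+1.$$
For each lattice point $z$ within $2d$ of $v(T_0)$, put $\xi_z=z-v(T_0)$ and
$$A_z=\{\tau\ge T_0:\|\dot v(\tau)-\eta\xi_z\|\le s\}.$$
With $|\cdot|$ denoting Lebesgue measure, define for $t\ge T_0$
$$v_z(t)=v(t)+\max\big\{0,\ 1-\eta\,|A_z\cap[T_0,t]|\big\}\,\xi_z.$$
This curve is causal and starts at $z$. It is $s$-Lipschitz by the definition of $A_z$.

Almost every $\tau\ge T_0$ lies in some $A_z$: take $z$ within distance $d$ of $v(T_0)+\dot v(\tau)/\eta$. Hence some $A_z$ has measure at least $T_1/Z\ge1/\eta$ in $[T_0,T_0+T_1]$. For that $z$, we have $v_z=v$ from time $T_0+T_1$ onward.

By (3), there is a $(T_1+1,1/b)$-cover of size $M_b\le CF(b)$, and an integral one of size $M_b\le CN(b)$. Trackers starting farther than $T_0$ from the origin never contribute to it, so we discard them. Put $R=2d+sT_0$.

During $[0,T_0]$, the assets at each lattice point $z$ within $R$ of $v(0)$ spread into the initial formation of this cover, translated by $z$. These points include every $z$ within $2d$ of $v(T_0)$. Each such copy then plays against $v_z$, and the other copies stand still. The claim follows with $L=T_0+T_1+1$. ∎

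**Lemma 5.** *For integers $a,b\ge1$,*
$$F(ab)\le CF(a)F(b),\qquad N(ab)\le CF(a)\big(N(b)+a\big).$$

*Proof.* We construct a family that keeps weight one within $1/b$ of every route during $[L,L+a]$. Applied to routes that first wait at the origin for time $L$, it yields an $(a,1/b)$-cover, as required.

**Carriers.** Apply Lemma 1 to $v/s$ with $D=2L$. Let $w^j$ be the word output up to time $j$, with the blanks *deleted*. For a word tracker $g$ of depth $a$, its *carrier* is the piecewise linear curve located at $g(w^j)$ at time $j+1$, for $0\le j\le a$. It is constant before time $1$ and after time $a+1$. Carriers are causal and $1$-Lipschitz. They all stand still on $[j,j+1]$ when output $j$ is blank.

Take word trackers meeting each word with weight at least $M_b$. At each time $j\in\{1,\dots,a\}$, carriers of at least this weight are at the lattice point $v_{w^{j-1}}$, which is within $s(B+1)$ of $v(j)$. Add all translates by lattice vectors of norm at most $R+s(B+1)$. Then every lattice point within $R$ of $v(j)$ holds carrier weight at least $M_b$.

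By Lemma 2, this family can be chosen with size $O(F(a)F(b))$, or with integer weights and size $O(F(a)(N(b)+a))$.

**Shifts.** Fix a constant integer $H>2R+s(2L+B)$. Make $H$ copies of the family, called *shifts*, and place assets on the carriers according to their weights. At time $j\in\{1,\dots,a\}$, *call* those assets of shift $j\bmod H$ whose carriers are within $R$ of $v(j)$. They perform a sortie during $[j,j+L]$, which covers $[j+L-1,j+L]$. These intervals fill $[L,L+a]$.

Divisible assets are split in advance among the roles of the sortie, in proportion to the weights of the roles. Indivisible assets receive their roles by a fixed rule when called, and any surplus stands still. In both cases we obtain a finite family of trackers.

**Return.** After a sortie, an asset is within $2L=D$ of its carrier. It then moves parallel to the carrier, except that during blanks it approaches the carrier at unit speed. It remains to check that it is back before its next call.

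Suppose it is called at $j$ and next at $j'\ge j+H$. Its carrier is within $R$ of the route at both times, so
$$\|v(j')-v(j)\|\le j'-j+2R.$$
If the outputs at times $j+L,\dots,j'-1$ contained no $D$ consecutive blanks, Lemma 1(b) would give
$$\|v(j')-v(j)\|\ge s(j'-j-2L-B).$$
Since $s\ge2$, these inequalities contradict the choice of $H$. The carrier therefore stands still for $D$ time units within $[j+L,j']$, and the asset rejoins it. ∎

**Corollary 2.** *There is a computable $\alpha\in[1,d]$ such that, for integers $a\ge1$,*
$$f(a)\asymp F(a)\asymp a^\alpha,\qquad N(a)\le Ca^\alpha(\log3a)^C.$$

*Proof.* Lemmas 3 and 5 give a constant $C_0$ with $|\log F(a^j)-j\log F(a)|\le jC_0$. Fix $a\ge2$. By monotonicity, every limit point of $\log F(T)/\log T$ as $T\to\infty$ is within $C_0/\log a$ of $\log F(a)/\log a$. Since $a$ is arbitrary, a limit $\alpha$ exists, and $|\log F(a)-\alpha\log a|\le C_0$. By (4), $\alpha\in[1,d]$. Lemma 2 then gives
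$$\Big|\alpha-\frac{\log f(m)}{\log m}\Big|\le\frac C{\log m}\qquad(m\ge2).$$
All constants above can be computed from $S$ and $s$, so this computes $\alpha$ to any accuracy.

Finally, let $a'=\lceil\sqrt a\rceil$. Lemma 5 and (4) give $N(a)\le N(a'^2)\le Ca'^\alpha N(a')$. So the ratio $N(a)/a^\alpha$ is at most a constant times $N(a')/a'^\alpha$. Iterating $O(1+\log\log3a)$ times reaches an argument of at most $2$, which proves the last bound. ∎

### C. Sufficient Algorithm

The observation $o(t)$ is the attacker's node if that node is visible, and a symbol $*$ otherwise. Call a pair of observations *admissible* if it can come from two nodes at most $s$ hops apart. We defend against every sequence whose consecutive pairs are admissible.

If $\ell\le s(L+2)$, one stationary asset per node meets the bounds of Theorem 1. Otherwise put
$$b=\Big\lfloor\frac{\ell-1}{s(L+2)}\Big\rfloor\asymp\ell.$$
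We use Lemma 4 with space and time dilated by $b$. A sortie now lasts $Lb$ time units and achieves radius one during its last $b$ units.

**Defender Initialization:** Set $o(t)=o(0)$ for $t<0$, and start a simulation in $\mathbb R^d$ at time $-Lb$. The *posts* are the points of $b\mathbb Z^d$ within $Rb$ of $[1,n]^d$. There are $O((n/b)^d)$ of them. Each holds $2L$ shifts of virtual assets, each of size $M_b$.

**Defender Strategy:**

1. At each time $jb$ at which the attacker is visible, shift $j\bmod2L$ starts a sortie from the posts within $Rb$ of the attacker's shadow.
2. The sortie plays against the linearly interpolated shadow. If the attacker disappears, this curve stays at the last observed shadow until the sortie ends.
3. The shift returns to its posts during the next $Lb$ time units.
4. Each virtual asset is followed within distance $O(1)$ by a lattice walk, using Lemma 1(a). Surround this walk by a rigid platoon of $O(1)$ translates that always occupies all lattice points within $s+1$ of the virtual asset.
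5. The real allocation $x(t+1)$ consists of these platoons at simulation time $t$, clamped to $\mathcal P$.

The simulation at time $t$ uses only observations up to time $t$, so the strategy is legal.

*Proof of sufficiency for one attacker.* Suppose $o(t+1)=p\in\mathcal P$, where $t\ge-1$. By induction on $i$, whenever $is\le k$ the observation $o(t+1-i)$ is a visible node within $is$ hops of $\mathcal P$.

Choose $j\ge-L$ with $t\in[(j+L-1)b,(j+L)b]$. Since $s(Lb+1)\le k$, the attacker has been visible since time $jb$. By Lemma 4, at time $t$ virtual weight at least one is within distance $1$ of $\sigma(o(t))$, and hence within $s+1$ of $p$. Therefore $x_p(t+1)\ge1$.

The strategy uses $O((n/b)^dF(b))$ divisible assets or $O((n/b)^dN(b))$ indivisible ones. Corollary 2 gives the amounts in parts 1 and 2. ∎

### D. Necessary Defender Assets

**Lemma 6.** *Suppose the defender follows a winning policy. Let the attacker stand at $p\in\mathcal P$, where $p+v_w\in\mathcal P$ for all words $w$ of length at most $m$. Then the defender assets with shadows within $(s+1)m$ of $p$ total at least $f(m)$.*

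*Proof.* Each word $w$ describes a legal continuation of the attack. Let $x^w$ be the resulting defender allocation.

Give a random asset a position for every word. For the empty word, draw it from the current allocation divided by $X$. For $we$, move it from its position for $w$ according to the proportions in the defender's next move. Its position for $w$ then has law $x^w/X$.

The shadow of this asset, minus $p$, is a random word tracker. Weight each outcome by $X$ times its probability. Since the policy wins, each word is met with weight at least one. Only word trackers starting within $(s+1)m$ of the origin can meet a word, so these weigh at least $f(m)$. ∎

*Proof of part 3.* Let $A=\max_{e\in S}\|e\|_\infty$ and $m=\lfloor\ell/(4sA)\rfloor$. Corollary 2 and $f(0)=1$ give $f(m)\ge c\ell^\alpha$. Lemma 6 applies to every $p$ in a central cube with at least $n/2$ nodes per side. If $\ell=n$, starting the attacker at such a node proves the claim in every graph.

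If $\ell=k+1$, let $\mathcal G$ be the Cartesian product of $\mathcal P$ with a path on levels $0,\dots,k+1$. Identify $\mathcal P$ with level $0$, and let $\sigma$ be the projection. The attacker starts at a fixed node of the top level, which is invisible. In $dn$ timesteps it can move, unseen, above any $p$. The allocation $x(dn)$ is therefore independent of $p$.

The attacker then descends to $p$ in $k+1$ timesteps. By Lemma 6, for every $p$ in the central cube, $x(dn)$ has weight at least $f(m)$ with shadows within $k+1+(s+1)m\le2\ell$ of $p$. At least $c(n/\ell)^d$ of these balls can be chosen pairwise disjoint. Summing over them proves the claim. ∎

*Proof of Corollary 1.* The strategy of Subsection C, with $\mathcal G=\mathcal P$ and $k=n$, keeps unit mass on the spy's node. Conversely, let the spy wait one turn at the center and then play words of length $m\asymp n$. The construction in Lemma 6 gives word trackers with weight at least one within distance $r$ of each $v_w$. Using platoons, the number of guards is at least $cf(m)/(r+1)^d$. ∎

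### E. Generalization to Splitting Attackers

We adapt the superposition argument of [3], [4]. Merge all invisible nodes into the state $*$. Since the defender knows $Y$, it knows the attacker's distribution on $\mathcal U_k\cup\{*\}$. Consecutive distributions are linked by a transport plan supported on admissible pairs, because the true move supplies one. The defender selects any such plan, and an integral one in the indivisible game.

These plans decompose the attacker, at each time, into finitely many admissible histories whose masses sum to $Y$. A history of mass $\mu$ is assigned $\mu$ times the team of Subsection C. When a history branches, its team splits in the same proportions.

The histories need not be the true ones, since Subsection C handles every admissible sequence. Each history ending at $p\in\mathcal P$ is matched there by at least its own mass. Summing gives $x_p(t)\ge y_p(t)$ and completes the proof of Theorem 1. ∎

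## V. Proof of Theorem 2

The function $F$ depends only on $s$ and the normed space. The planar $\ell_1$ and $\ell_\infty$ norms are isometric, so the square and planar king lattices have the same exponent.

### A. Sufficient Flows

A fractional formation whose density decays polynomially around the spy was used in [7]. The next lemma is a continuum form of that idea.

**Lemma 7.** *Let $\rho(z)\asymp\|z\|^{-\beta}$ be measurable, with $0<\beta<d$. Suppose that for each $e\in S$ there is a vector field $J_e$, divergence-free in the sense of distributions, with $\|s\rho e-J_e\|\le\rho$ almost everywhere. Then $\alpha\le d-\beta$.*

*Proof.* Convolve $\rho$ and the $J_e$ with one smooth, compactly supported probability density. The divergence condition and the inequality persist, and $\rho$ becomes smooth and positive. The field $-J_e/\rho$ is then smooth and bounded, and its flow preserves $\rho\,dz$.

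While the attacker has velocity $se$, let a particle's position relative to the attacker follow this flow. Its true velocity is $se-J_e/\rho$, which has norm at most one. Start particles with distribution $\rho\,dz$ on the ball of radius $(s+1)m+1$. Their total mass is $O(m^{d-\beta})$.

Relative speeds are at most $s+1$. So after any word of length at most $m$, the mass within distance one of the attacker is the constant $\int_{\|z\|\le1}\rho$. Rounding as in Lemma 2, with Borel choices in Lemma 1, gives $f(m)=O(m^{d-\beta})$. ∎

*Proof of part 1.* By John's theorem [13], there is a Euclidean norm with $\|z\|\le|z|\le\sqrt d\,\|z\|$. Put $s'=s\sqrt d$, $e'=e/\sqrt d$ and $\hat z=z/|z|$. Take
$$\rho=|z|^{-\beta},\qquad J_e=\rho\big((s'-1)e'+2\langle e',\hat z\rangle\hat z\big).$$
Then $(s\rho e-J_e)/\rho$ is a reflection of $e'$, so its norm is at most one. Away from the origin,
$$\operatorname{div}J_e=|z|^{-\beta-1}\langle e',\hat z\rangle\big(2(d-1)-\beta(s'+1)\big).$$
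This vanishes for $\beta=2(d-1)/(s'+1)$. Since $\beta<d-1$, the origin contributes no distributional divergence. Lemma 7 applies. ∎

*Proof of the upper bound in part 3.* We use the $\ell_\infty$ norm. Put $Q=(s+1)/(s-1)$. Then
$$u(u-1)=Q(2-u),\qquad\sqrt2<u<2.$$
Define $\gamma\in(0,1)$ by $u^{1+\gamma}=2$. Set $\tau_0=(u-1)/Q=2/u-1$ and $\omega=(u^2/2)^\gamma$. On the sector $0\le z_2\le z_1$, write $\tau=z_2/z_1$ and define $\psi$ and $\phi$ by the first two rows of the table. The other rows follow by differentiation, with $\mu=\partial_1\psi$.

| | $0\le\tau\le\tau_0$ | $\tau_0\le\tau\le1$ |
|---|---|---|
| $\psi$ | $(z_1+Qz_2)^\gamma$ | $\omega(z_1+z_2)^\gamma$ |
| $\phi$ | $2z_1^\gamma-(z_1+Qz_2)^\gamma$ | $\omega Q\big((2z_1)^\gamma-(z_1+z_2)^\gamma\big)$ |
| $\partial_2\psi/\mu$ | $Q$ | $1$ |
| $-\partial_2\phi/\mu$ | $Q$ | $Q$ |
| $\partial_1\phi/\mu$ | $2(1+Q\tau)^{1-\gamma}-1$ | $Q\big(2^\gamma(1+\tau)^{1-\gamma}-1\big)$ |

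At $(1,\tau_0)$ both columns give $\psi=u^\gamma$ and $\phi=u^\gamma(u-1)$. By homogeneity, both functions are continuous.

The last row lies in $[1,Q]$. Its first entry increases from $1$ to
$$u^2-1=Q-(Q-1)(u-1)\le Q.$$
Its second entry increases to $Q$ from
$$Q(4/u^2-1)=(u-1)(u+2)/u\ge1.$$

On the sector, set $\Psi(z_1,z_2)=\psi(z_1,z_2)$ and $\Psi(z_1,-z_2)=\phi(z_1,z_2)$. Extend to the plane by $\Psi(z_2,z_1)=\Psi(z_1,z_2)$ and $\Psi(-z)=-\Psi(z)$. The extension is continuous, because $\psi=\phi$ at $\tau=0$ and $\phi=0$ at $\tau=1$. It is piecewise smooth with a locally integrable gradient.

Extend $\mu$ by the symmetries of the square, and put $\rho=\mu/(s-1)\asymp\|z\|^{\gamma-1}$. Both partial derivatives of $\Psi$ lie in $[(s-1)\rho,(s+1)\rho]$. Hence the divergence-free field $(\partial_2\Psi,-\partial_1\Psi)$ serves as $J_{(1,-1)}$. Reflections handle the other diagonal steps, and averages handle the remaining steps. Lemma 7 gives $\alpha\le1+\gamma=1/\log_2u$. ∎

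### B. Necessary Assets against a Branching Attack

We prove $\alpha\ge\alpha_-$ for the king lattice. The attacker runs along a diagonal and threatens to turn off at every dyadic time. Runs with side branches also appear in [5]. In the plane, the pattern used here is that of the Peano river network [14].

For $\epsilon\in\{\pm1\}^d$, let $K_\epsilon(r)=\{z:0<\epsilon_iz_i<r\text{ for all }i\}$. Let $W(r)$ be the infimum of the weight in $v(t)+K_\epsilon(r)$ at time $t$. The infimum is over all $T$, all $(T,1)$-covers, all routes, all $0\le t\le T-r$ and all $\epsilon$. Then $W$ is nondecreasing and $F(r)\ge W(r)$.

By symmetry, it suffices to bound this weight for $\epsilon=\mathbf1$. Shift time and space so that $t=0$ and $v(0)=0$, and continue the route as $v(\tau)=s\tau\mathbf1$. A tracker within distance one of $v(2)$ at time $2$ starts in $[2s-3,2s+3]^d$. Hence $W(r_*)\ge1$ for $r_*=2s+4$.

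For general $r$, put $h=r/(2s)$ and $r_j=(s-1)h2^{-j}=\kappa r2^{-j}$. A *test of level* $j\ge0$ consists of a time $\tau=ih2^{-j}$, with $i$ odd and $0<i\le2^j$, and a sign vector $\epsilon\ne\pm\mathbf1$. At level $0$ we also allow $\epsilon=\mathbf1$.

A tracker *passes* the test if its position $z(\tau)$ relative to the attacker lies in $K_\epsilon(r_j)$. Since $\tau+r_j\le r$, each test of level $j$ is passed by weight at least $W(r_j)$.

Every coordinate of $z$ decreases at a rate between $s-1$ and $s+1$. For a tracker that passes a test, each coordinate of $z(0)$ therefore exceeds $-r_j+(s-1)\tau\ge0$ and is less than $r_0+(s+1)h=r$. So the tracker starts in $K_{\mathbf1}(r)$.

No tracker passes two tests. At a common time the cubes are disjoint. For times $\tau<\tau'$ of levels $j,j'$, we have $(s-1)(\tau'-\tau)\ge\min\{r_j,r_{j'}\}$. Suppose the earlier test is passed.

- If $r_j\le r_{j'}$, all coordinates of $z(\tau')$ are negative. The later test requires a positive one.
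- If $r_j>r_{j'}$, some coordinate of $z(\tau)$ is negative, because $\tau<h$. At time $\tau'$ it is below $-r_{j'}$.

In both cases the later test fails. Consequently, for every $J$,
$$W(r)\ge(2^d-1)W(\kappa r)+(2^d-2)\sum_{j=1}^J2^{j-1}W(\kappa2^{-j}r).\tag{5}$$

For $a>1$, the left side of (2) increases without bound and the right side decreases from $+\infty$, so the root $\alpha_-$ is unique. Fix $1<a<\alpha_-$. Since $\sum_{j\ge1}2^{j-1-ja}=1/(2^a-2)$, some $J$ satisfies
$$\kappa^a\Big(2^d-1+(2^d-2)\sum_{j=1}^J2^{j-1-ja}\Big)\ge1.$$
Choose $c_a>0$ so that $W(r)\ge c_ar^a$ on $[r_*,2^Jr_*/\kappa]$. Repeated use of (5) extends this to all $r\ge r_*$. Thus $\alpha\ge a$, and so $\alpha\ge\alpha_-$.

If $d\theta>1$, then at $a=d\theta<d$ the left side of (2) is $2^d$ and the right side is larger. Hence $\alpha_->\max\{1,d\theta\}$. ∎

### C. Sufficient Assets in High Dimension

It remains to prove $\alpha\le d\theta+1$ for the king lattice. Consider the words of length exactly $m$ over $\{-1,0,1\}$, and let $\operatorname{dist}$ denote distance in the prefix tree. Write $w\prec w'$ if $v_{w'}-v_w>\operatorname{dist}(w,w')$. By the triangle inequality, this is a strict partial order.

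We claim that a chain whose values $v_w$ span an interval of length $\Delta$ has at most $(2\Delta+1)^\theta$ elements. This is clear for one element. Otherwise, let $m-h$ be the length of the longest common prefix of the chain, so that $\Delta\le2sh$. Some two consecutive elements differ in the next letter. Their values differ by at least $2h+1\ge\Delta/s+1$.

Cut the chain between them. The two spans satisfy $\Delta_1+\Delta_2+1\le2\kappa\Delta$. By induction, concavity and $\kappa^\theta=1/2$, the number of elements is at most
$$(2\Delta_1+1)^\theta+(2\Delta_2+1)^\theta\le2(2\kappa\Delta)^\theta=(2\Delta)^\theta.$$
This proves the claim.

Mirsky's theorem [15] states that a finite partial order splits into as many antichains as its longest chain has elements. Here at most $(4sm+1)^\theta$ antichains are needed. On an antichain $\mathcal A$, the map $w\mapsto v_w$ is $1$-Lipschitz. Its McShane extension [16],
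$$g(w')=\min_{w\in\mathcal A}\big(v_w+\operatorname{dist}(w,w')\big),$$
is a word tracker meeting every word of $\mathcal A$.

Taking products over the $d$ coordinates, with a separate family for each word length, gives $f(m)\le(m+1)(4sm+1)^{d\theta}$. This completes the proof of Theorem 2. ∎

## VI. Illustrative Scenarios

In scenario (a), the region is a shortest path and the attacker is twice as fast as the defender. Here $\alpha=1$, so the force ratio is of order $n$ for every $k$. Sensing saves at most a constant factor, in contrast with the equal-speed result of [4].

In scenario (b), the same attacker approaches an $n\times n$ wall in a three-dimensional grid. For $1\le k<n$, a force ratio of $O(n^2/k^{0.608})$ suffices, even with indivisible robots. When the grid extends beyond the sensing horizon as in Section IV-D, a ratio of $\Omega(n^2/k^{0.643})$ is necessary.

In scenario (c), the attacker repeatedly turns back to engage robots it has already drawn out of formation. By Lemma 1, these detours produce blanks. The coarse formation pauses during the blanks, which lets the displaced robots rejoin it before they are needed again.

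## VII. Conclusions and Future Work

For lattice boxes that are retracts of the environment, we determined the worst-case cost of defense against an attacker of integer speed $s\ge2$ in terms of one computable exponent. The bounds match up to constants for divisible assets and up to a polylogarithmic factor for indivisible robots. They also show that the integral and fractional spy games on grids have the same growth exponent.

Three questions remain open. We have no closed form for $\alpha$ when $d\ge2$, and we do not claim that either planar bound is tight. We do not know whether the logarithmic factor is needed. Finally, Lemma 1 uses the finiteness of the step set, so matching bounds for Euclidean motion would require a further argument.
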